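# Time-adaptive HénonNets on irregular time grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** T-HénonNets are symplectic neural networks that take the step size as an input, so that they can be trained on irregularly sampled data. We ask what such a network conserves when it is also *evaluated* on an irregular time grid. For the tanh, logistic and softplus activations, we answer this question for all weights, widths, depths and dimensions. The states that can be reached from a given one by steps and inverse steps always form an open dense subset of an affine subspace. A network that conserves no non-zero linear function conserves no non-constant measurable function. If the step sizes are drawn independently from any distribution with a density, then every trajectory that does not start at an equilibrium is almost surely unbounded, and it spends a vanishing fraction of its steps in each bounded set. The proofs rest on Ax's transcendence theorem for the exponential function.

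## 1 Introduction

Symplectic integrators are used for long simulations because, with a constant step size, they nearly conserve the energy and retain many invariant tori [1]. This has motivated learned integrators that are symplectic by construction, such as SympNets [2] and HénonNets [3]. Janik and Benner developed time-adaptive versions of both and proved that they approximate the flows of separable Hamiltonian systems [4, 5]. The T-HénonNets in [5] are trained on random step sizes, but all test trajectories use a constant one. This work asks which invariant sets and conserved quantities remain when the step size also varies during prediction.

For classical methods, variable steps are known to be harmful. Calvo and Sanz-Serna observed the loss of the favorable error growth [6], and Skeel found destabilizing step sequences for the Störmer–Verlet method on a linear problem [7]. With small random variations of the step, the energy is still nearly conserved over polynomially long times [8]. Ge and Marsden showed that a symplectic, energy-conserving method for a system without further integrals is a reparametrized exact flow [9], but this does not exclude other invariants or trapping regions. Compositions of several twist maps have drifting orbits provided that the maps share no invariant curve [10, 11]; see [12] for a diffusion limit. Such non-degeneracy is usually assumed or shown to be generic, which does not decide it for a given network. Indeed, other architectures with a step-size input do conserve a nonlinear Hamiltonian for all step sizes [13].

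We show that T-HénonNets need no non-degeneracy assumption. Every orbit closure is an affine subspace (Theorem 2), the network is ergodic on it (Theorem 3), and every non-constant trajectory on a random grid is almost surely unbounded (Theorem 4). Hence no choice of weights, however accurate, traps a moving state for a whole interval of step sizes. To our knowledge, no such classification was known for learned integrators.

The paper is organized as follows. Sections 1.1 and 1.2 fix the terminology. In Section 2, we write T-HénonNets as compositions of one-neuron shears. Section 3 contains the theory, Section 4 gives two examples, and Section 5 lists open questions.

### 1.1 Notation

For an affine subspace $P\subseteq\mathbb R^n$, we write $\vec P=P-P$. For subsets of $P$, the words *open*, *null* and *almost every* refer to the topology and the Lebesgue measure of $P$. A *hyperplane* in $P$ is an affine subspace of codimension one.

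We use two elementary facts throughout. A real-analytic function on $P$ either vanishes identically or has a null zero set. A diffeomorphism of $\mathbb R^n$ that maps $P$ into $P$ maps it onto $P$, since the image is open and closed in $P$.

### 1.2 Irregular time grids

Let $\psi_h=\psi(h,\cdot)$, $h\in\mathbb R$, be diffeomorphisms of $\mathbb R^n$. Step sizes $h_1,h_2,\dots$ define the trajectory
$$x_k=\psi_{h_k}(x_{k-1}).\tag{1}$$
A set $M$ is *invariant* if $\psi_h(M)=M$ for all $h$. A function $F$ is *conserved* if $F\circ\psi_h=F$ for all $h$. An *equilibrium* is a point fixed by all $\psi_h$.

We call an invariant affine subspace $P$ *primitive* if no non-constant affine function on $P$ is conserved. Equivalently, the displacements $\psi_h(x)-x$ with $x\in P$ and $h\in\mathbb R$ span $\vec P$.

## 2 HénonNets

### 2.1 Time-adaptive HénonNets

**Definition 1 (T-HénonNets [5]).** For $V(p)=\sum_i a_i\sigma(k_i^Tp+b_i)$ and $\eta=(\eta^{(p)},\eta^{(q)})\in\mathbb R^{2d}$, let
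$$\mathcal H_{V,\eta}(h,(p,q))=\big(h\nabla V(p)-q+\eta^{(p)},\;p+\eta^{(q)}\big).$$
A *T-Hénonlayer* is the fourth iterate of $\mathcal H_{V,\eta}(h,\cdot)$. A *T-HénonNet* is a finite composition of such layers, each with its own $V$ and $\eta$.

Throughout, $\sigma$ is $\tanh$ (the choice in [5]), the logistic function, or softplus. By [5], a T-HénonNet satisfies $\partial_h\psi(0,x)=J^{-1}\nabla\tilde H(x)$, where $J$ is the standard symplectic matrix and $\tilde H$ is separable. We call $\tilde H$ the *learned Hamiltonian*. Every equilibrium is a critical point of $\tilde H$.

### 2.2 Shear nets

Fix $g\in\{\tanh,\tanh'\}$. Then $g$ is odd or even, and $g$ and $g'$ are polynomials in $\tanh$.

**Definition 2 (Shear nets).** A *shear net* on $\mathbb R^n$ is a family $\psi_h=S_{N,h}\circ\dots\circ S_{1,h}$ with
$$S_{j,h}(x)=x+h\,g(\ell_j(x))\,v_j,\qquad \ell_j(x)=w_j^Tx+b_j,\qquad w_j^Tv_j=0.$$
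The case $w_j=0$ is allowed and gives the translations $x\mapsto x+hv$.

Since $S_{j,h}^{-1}=S_{j,-h}$, each $\psi_h$ is an analytic diffeomorphism. Shear nets are closed under composition and under rescaling of $h$. The *pre-activations* $u_j(h,x)=\ell_j(S_{j-1,h}\circ\dots\circ S_{1,h}(x))$ satisfy
$$u_j=\ell_j(x)+h\sum_{i<j}(w_j^Tv_i)\,g(u_i),\qquad \psi_h(x)=x+h\sum_{j=1}^N g(u_j)\,v_j.\tag{2}$$

**Lemma 1.** *Every T-HénonNet is a shear net.*

*Proof.* We have $\mathcal H_{V,\eta}(h,\cdot)=A\circ B_h$ with $A(p,q)=(-q+\eta^{(p)},p+\eta^{(q)})$ and $B_h(p,q)=(p,q-h\nabla V(p))$. For the three activations, $\sigma'(u)$ equals $\tanh'(u)$, $\frac14\tanh'(u/2)$ and $\frac12+\frac12\tanh(u/2)$, respectively. Splitting $B_h$ neuron by neuron shows that it is a shear net. Since $A^4=\mathrm{id}$,
$$(AB_h)^4=(AB_hA^{-1})(A^2B_hA^{-2})(A^3B_hA^{-3})B_h.$$
Conjugation by an affine map preserves the form of the shears in Definition 2. ∎

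The same argument covers the NAT-HénonNets of [5] as maps of $(t,p,q)$, because their clock is a translation. Compositions of $h$-scaled gradient modules [2, 4] with tanh or logistic activation are shear nets as well.

## 3 Theory of T-HénonNets on irregular time grids

In this section, $\psi$ is an arbitrary shear net on $\mathbb R^n$.

### 3.1 Independence of the neurons

We need the following result from transcendence theory.

**Theorem 1 (Ax [14]).** *Let $\zeta_1,\dots,\zeta_r\in\mathbb C[[h]]$ have zero constant terms and be linearly independent over $\mathbb Q$. Then $\mathbb C(h,\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})$ has transcendence degree at least $r$ over $\mathbb C(h)$.*

It allows us to vary the explicit factor $h$ in (2) independently of the activations.

**Lemma 2.** *Fix $x$ and write $u(h)=(u_j(h,x))_{j=1}^N$. Let $R$ be a polynomial with $R(h,\tanh u(h))=0$ for all $h$, where $\tanh$ acts componentwise. Then $R(\lambda,\tanh z)=0$ for all $\lambda\in\mathbb R$ and all $z$ in the affine hull of $u(\mathbb R)$.*

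*Proof.* The functions $u_j(h)-u_j(0)$ generate a finitely generated torsion-free abelian group. Let $\zeta_1,\dots,\zeta_r$ be a basis of it, and write $u_j=u_j(0)+\sum_k n_{jk}\zeta_k$ with $n_{jk}\in\mathbb Z$. There are rational functions $\rho_j$ such that
$$\tanh\Big(u_j(0)+\sum_kn_{jk}s_k\Big)=\rho_j(e^{s_1},\dots,e^{s_r})\qquad\text{for all }s\in\mathbb R^r.$$
So the field $\mathbb C(h,e^{\zeta_1},\dots,e^{\zeta_r})$ contains all $\tanh u_j$. By (2), it contains all $u_j$, and therefore all $\zeta_k$. Theorem 1 now shows that $h,e^{\zeta_1},\dots,e^{\zeta_r}$ are algebraically independent over $\mathbb C$.

Hence $R(\lambda,\rho(t))$ is the zero rational function of $(\lambda,t)$. Every $z$ in the affine hull of $u(\mathbb R)$ has the form $z_j=u_j(0)+\sum_kn_{jk}s_k$, so it remains to put $t_k=e^{s_k}$. ∎

The first consequence concerns the vector fields $X_h(x)=D\psi_h(x)^{-1}\partial_h\psi_h(x)$. It says that a subspace containing all velocities at $x$ also contains all chords starting at $x$.

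**Lemma 3.** *Fix $x$ and a linear subspace $E$. If $X_h(x)\in E$ for all $h$, then $\psi_h(x)-x\in E$ for all $h$.*

*Proof.* The Jacobian of the $i$-th shear is $I+hg'(u_i)v_iw_i^T$, with inverse $I-hg'(u_i)v_iw_i^T$. The chain rule gives
$$X_h(x)=\sum_{j=1}^N g(u_j)\,\big(I-hg'(u_1)v_1w_1^T\big)\cdots\big(I-hg'(u_j)v_jw_j^T\big)v_j.$$
For $\xi\perp E$, the identity $\xi^TX_h(x)=0$ is thus polynomial in $h$ and $\tanh u(h)$. Lemma 2 with $\lambda=0$ and $z=u(h)$ yields $\sum_jg(u_j)\xi^Tv_j=0$. The claim follows from (2). ∎

The second consequence is a linear independence statement. It is the analogue for shear nets of known results on feed-forward networks [15–17], and the pole argument at the end of its proof is the classical one.

**Lemma 4.** *Let $P$ be an affine subspace, possibly a point. Let $\mathcal J$ be a set of indices such that the $u_j$, $j\in\mathcal J$, are non-constant on $\mathbb R\times P$ and pairwise distinct there, even up to sign. Then $1$ and the $g(u_j)$, $j\in\mathcal J$, are linearly independent on $\mathbb R\times P$.*

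*Proof.* Suppose that $c_0+\sum_{j\in\mathcal J}c_jg(u_j)=0$, and fix $x\in P$. By analyticity, there is $(h',x')\in\mathbb R\times P$ with $u_j(h',x')\ne u_j(0,x)$ for all $j\in\mathcal J$ and $u_i(h',x')\neq\pm u_j(h',x')$ for all distinct $i,j\in\mathcal J$.

We apply Lemma 2 at the point $x$ to the shear net $(s,y)\mapsto\psi_{sh'}(y+s(x'-x))$. It shows that the relation holds on the straight line through $u(0,x)$ and $u(h',x')$. That is,
$$c_0+\sum_{j\in\mathcal J}c_jg(\mu_js+\nu_j)=0\quad\text{for all }s,\qquad \mu_j\ne0,\qquad(\mu_i,\nu_i)\neq\pm(\mu_j,\nu_j).$$
By parity, we may assume $\mu_j>0$. If some $c_j$ with $j\in\mathcal J$ is non-zero, we choose such a $j$ with maximal $\mu_j$. Its term has a pole at $s=(\mathrm i\pi/2-\nu_j)/\mu_j$ that no other non-zero term shares, which is impossible. So all $c_j$ vanish, including $c_0$. ∎

### 3.2 Invariant affine subspaces

We now combine Lemma 3 with the maximal-rank argument of control theory [18].

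Consider shear nets $\phi^{(1)},\dots,\phi^{(l)}$ and the group $\Gamma$ generated by all $\phi^{(i)}_h$. For $k$ a multiple of $l$ and $\mathbf h\in\mathbb R^k$, put $\phi_{\mathbf h}=\phi^{(k)}_{h_k}\circ\dots\circ\phi^{(1)}_{h_1}$, with upper indices taken modulo $l$. These maps form a semigroup containing all $\phi^{(i)}_h$. Let $P(x)$ denote the affine hull of the orbit $\Gamma x$.

**Lemma 5.** *The subspace $P(x)$ is $\Gamma$-invariant, and $\Gamma x$ is open in $P(x)$. For some $k$, the map $\mathbb R^k\to P(x)$, $\mathbf h\mapsto\phi_{\mathbf h}(x)$, is a submersion almost everywhere.*

*Proof.* Let $r$ be the largest rank of $\mathbf h\mapsto\phi_{\mathbf h}(x)$ over all $k$, attained at $\mathbf h^*\in\mathbb R^k$. We choose $\mathbf h^0\in\mathbb R^k$ and $y=\phi_{\mathbf h^0}(x)$ such that

- $\mathbf h\mapsto\phi_{\mathbf h}(x)$ has rank $r$ at $\mathbf h^0$;
- $\mathbf h\mapsto\phi_{\mathbf h}(y)$ has rank at least $r$ at $\mathbf h^*$.

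The first condition holds for $\mathbf h^0=\mathbf h^*$ and the second for $\mathbf h^0=0$. By analyticity, both hold for almost every $\mathbf h^0$. Let $E$ be the image of the differential in the first condition.

For any $\mathbf h'$ of any admissible length, $\chi_s=\phi_{s\mathbf h'}$ is a shear net. The map $(s,\mathbf h)\mapsto\chi_s(\phi_{\mathbf h}(x))$ has rank at most $r$, so $\partial_s\chi_s(y)\in D\chi_s(y)E$ for all $s$. Lemma 3 gives $\phi_{\mathbf h'}(y)\in P:=y+E$.

By the second condition, the points $\phi_{\mathbf h'}(y)$ fill a non-empty open subset $O$ of $P$. Each $\phi_h^{(i)}$ maps $O$ into $P$, and by analyticity it maps $P$ onto $P$. Thus $\Gamma x=\bigcup_{\gamma\in\Gamma}\gamma O$ is an open subset of $P$, and $P=P(x)$. The last claim follows from $\dim P=r$. ∎

The next lemma transfers two properties of polynomial automorphisms to shear nets.

**Lemma 6.** *Let $P$ be an invariant affine subspace.*

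*(a) Every $\psi_h$ preserves the Lebesgue measure of $P$.*

*(b) If a hyperplane $\Pi=\{x\in P\mid f(x)=0\}$ with affine $f$ is invariant, then $f$ is conserved on $P$.*

*Proof.* For (a), put $\Pi=P$. Let $B$ be the finite set of values of those $u_j$ that are constant on $\mathbb R\times\Pi$. Let $\tilde g$ be a polynomial that has the parity of $g$ and agrees with $g$ on $B$. Replacing $g$ by $\tilde g$ in Definition 2 gives $\tilde\psi$ and $\tilde u_j$.

For $Q\in\{P,\Pi\}$, we claim that
$$\sum_{j\le k}c_jg(u_j)=0\ \text{ on }\mathbb R\times Q\quad\Longrightarrow\quad\sum_{j\le k}c_j\tilde g(\tilde u_j)=0\ \text{ on }\mathbb R\times Q.\tag{3}$$
This is trivial for $k=0$, so we assume it for $k-1$. By (2), an identity $u_i=\pm u_j$ or $u_j=c$ with $i,j\le k$ is equivalent to the same identity for $\ell_i,\ell_j$ on $Q$ together with a linear relation among $g(u_1),\dots,g(u_{k-1})$. It therefore carries over to $\tilde u_i,\tilde u_j$.

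By Lemma 4, the constant terms on the left of (3) sum to zero, and so does each group of non-constant terms whose pre-activations agree up to sign. By the choice of $\tilde g$, the same sums vanish on the right. This proves (3).

Invariance of $Q$ means that $\sum_j(\xi^Tv_j)g(u_j)=0$ on $\mathbb R\times Q$ for all $\xi\perp\vec Q$. So $P$ and $\Pi$ are invariant under $\tilde\psi$.

Both $\tilde\psi_h(x)$ and $\tilde\psi_h^{-1}(x)$ are polynomial in $(h,x)$. The Jacobian determinant of $\tilde\psi_h|_P$ is therefore a polynomial with a polynomial reciprocal. It is constant, and $h=0$ shows that it equals $1$.

In case (b), there are polynomials $a,b$ on $\mathbb R\times P$ with $f\circ\tilde\psi_h=af$ and $f\circ\tilde\psi_h^{-1}=bf$. Then $a(h,x)\,b(h,\tilde\psi_h(x))=1$, and again $a=1$.

Finally, Weierstrass approximation, a Lagrange correction on $B\cup(-B)$ and symmetrization give admissible polynomials $\tilde g$ that converge to $g$ in $C^1$ on compact sets. Both conclusions pass to the limit. ∎

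### 3.3 Orbit closures

Lemma 5 still allows an orbit to be a bounded open set, such as the inside of an invariant curve. To exclude this, we group the neurons.

Let $\phi$ be a shear net with an invariant affine subspace $P$. We *normalize* $\phi$ without changing it on $P$. If $u_j$ is constant on $\mathbb R\times P$, we replace $\ell_j$ by that constant. Using the parity of $g$, we then choose signs so that $u_i=-u_j$ does not occur among the non-constant pre-activations.

The indices with $w_j\ne0$ now fall into *classes* $\alpha$ with a common pre-activation $u_\alpha$ on $\mathbb R\times P$. Put $\ell_\alpha=u_\alpha(0,\cdot)$ and $\bar v_\alpha=\sum_{j\in\alpha}v_j$. For $x\in P$, we have
$$\phi_h(x)=x+h\bar v_0+h\sum_\alpha g(u_\alpha)\bar v_\alpha,\tag{4}$$
where $\bar v_0$ collects the translations. By Lemma 4, $\bar v_0$ and all $\bar v_\alpha$ lie in $\vec P$.

A class is *static* if $u_\alpha$ does not depend on $h$. Let $\mathcal E$ be the space of functions on $P$ spanned by $1$ and the $g(\ell_\alpha)$ with $\alpha$ static. For a linear subspace $C\subseteq\vec P$, we call the pair $(\phi,C)$ *primitive* if no non-constant affine function on $P$ is both conserved by $\phi$ and constant along $C$.

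**Lemma 7.** *Let $\phi$ be normalized and $(\phi,C)$ primitive. Let $\Gamma$ be generated by the $\phi_h$ and the translations along $C$. Then $Z=\{x\in P\mid P(x)\neq P\}$ is contained in a finite union of hyperplanes and zero sets of non-zero elements of $\mathcal E$. In particular, $Z$ is null.*

*Proof.* We order the classes by their smallest indices and consider the following functions on $\mathbb R\times P$:

1. $u_\alpha\pm u_\beta$, for $\beta<\alpha$;
2. $u_\alpha-\ell_\alpha$, for non-static $\alpha$;
3. $\ell_\alpha\circ\phi_h-\ell_\alpha$, whenever $\ell_\alpha$ is not conserved.

None of them vanishes identically. By (2) and (4), each can be written as
$$a(x)+h\,e(x)+h\sum_{\gamma\text{ non-static}}c_\gamma\, g(u_\gamma),\qquad a\text{ affine},\quad e\in\mathcal E.\tag{5}$$
For types 1 and 2, only classes $\gamma<\alpha$ occur. Let $x\in P$ avoid the zero sets of all $a\not\equiv0$ and $e\not\equiv0$ in these finitely many expressions. It suffices to show that $P(x)=P$.

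First, none of the listed functions vanishes identically on $\mathbb R\times\{x\}$. We prove this by induction on $\alpha$ for types 1 and 2, and treat type 3 last. At each stage, the functions $u_\gamma(\cdot,x)$ in (5) are already known to be non-constant and distinct up to sign. If (5) vanished for all $h$, then $a(x)=0$, and Lemma 4 would give $e(x)=0$ and $c_\gamma=0$. By the choice of $x$, the function would vanish on all of $\mathbb R\times P$, which is false.

It follows that the $u_\alpha$ are distinct up to sign on $\mathbb R\times P(x)$, and that the non-static ones are non-constant there. For static $\alpha$, the function $u_\alpha=\ell_\alpha$ is non-constant on $P$. By primitivity, it varies along $C$ or is not conserved by $\phi$. In both cases it is non-constant on $\Gamma x$, in the second because of type 3.

Now let $\xi$ be orthogonal to the directions of $P(x)$. Since $P(x)$ is invariant, (4) and Lemma 4 give $\xi^T\bar v_0=0$ and $\xi^T\bar v_\alpha=0$ for all $\alpha$. So $y\mapsto\xi^Ty$ is conserved on $P$, and it is also constant along $C$. Primitivity forces $\xi\perp\vec P$. Hence $P(x)=P$. ∎

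We can now prove the main result. The idea is to remove the classes one at a time.

**Theorem 2 (Orbit closures).** *Let $\psi$ be a shear net, for example a T-HénonNet, and let $I\subseteq\mathbb R$ be a non-empty open interval. Let $\mathcal O(x)$ be the orbit of $x$ under the group generated by the $\psi_h$ with $h\in I$.*

*Then $\mathcal O(x)$ does not depend on $I$. Its closure is a primitive affine subspace, in which $\mathcal O(x)$ is open and of full measure. Conversely, every primitive affine subspace is an orbit closure.*

*Proof.* Let first $I=\mathbb R$. By Lemma 5, $\mathcal O(x)$ is open in an invariant affine subspace $P$. A conserved affine function on $P$ is constant on $\mathcal O(x)$, so $P$ is primitive.

Let $M$ be the closure of $\mathcal O(x)$, and let $C$ be the linear space of all $v\in\vec P$ with $M+\mathbb Rv=M$. To prove $M=P$, we assume $C\ne\vec P$ and derive a contradiction.

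Consider all shear nets $\phi$ for which $P$ and $M$ are invariant and $(\phi,C)$ is primitive. The net $\psi$ is one of them. We choose one with the fewest indices satisfying $w_j\neq0$, and we normalize it.

This net has at least one class. Otherwise, (4) would give $\bar v_0\in C$, and a non-constant affine function that is constant along $C$ would contradict primitivity. Let $\beta$ be the class whose largest index is smallest, and put $\bar v=\bar v_\beta$.

*Step 1: two properties of $\bar v$.* By (2), the coefficient of $h\,g(u_\beta)$ in $u_j-\ell_j$ is
$$\kappa_j=w_j^T\sum_{i\in\beta,\ i<j}v_i.$$
By Lemma 4, $\kappa_j$ depends only on the class of $j$, and it is zero for static classes. Since $\bar v\in\vec P$, the number $w_j^T\bar v$ also depends only on the class of $j$.

If $j$ is the largest index of its class, then no index of $\beta$ exceeds $j$. Together with $w_j^Tv_j=0$, this gives $\kappa_j=w_j^T\bar v$. So this equality holds for all $j$, trivially including those with $w_j=0$. We conclude that
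$$\text{every }e\in\mathcal E\text{ is constant along }\bar v,\tag{6}$$
$$w_j^T\sum_{i\in\beta,\ i>j}v_i=0\quad\text{for all }j.\tag{7}$$

*Step 2: $\bar v\in C$.* We may assume $\bar v\ne0$. Let $\Gamma$ and $Z$ be as in Lemma 7. The set $Z$ is $\Gamma$-invariant and null. It consists of the points $y$ at which the vectors $\gamma y-y$, $\gamma\in\Gamma$, fail to span $\vec P$. Hence it is the common zero set of a family of analytic functions.

We show that $Z$ contains no hyperplane $\Pi$ of $P$. Suppose that it does. Then $\Pi+C\subseteq Z$ is null, so $C\subseteq\vec\Pi$. Moreover, the map $(h,y)\mapsto\phi_h(y)$ from $\mathbb R\times\Pi$ to $P$ has a null image, so it is nowhere a local diffeomorphism. This means that $\partial_h\phi_h(y)\in D\phi_h(y)\vec\Pi$ for all $h$ and all $y\in\Pi$. By Lemma 3, $\Pi$ is invariant under $\phi$. Lemma 6(b) then contradicts the primitivity of $(\phi,C)$.

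Therefore $Z\cap\Pi$ is null in $\Pi$ for every hyperplane $\Pi$. In the finite cover of $Z$ from Lemma 7, all sets other than hyperplanes transversal to $\bar v$ are null unions of lines parallel to $\bar v$, by (6). It follows that almost every line in $P$ parallel to $\bar v$ misses $Z$.

By Lemma 5, such a line is covered by disjoint open $\Gamma$-orbits. Being connected, it lies in a single one. If it meets the $\Gamma$-invariant set $M$, it is therefore contained in $M$. Since $M$ is the closure of an open set, these lines pass through a dense subset of $M$. Thus $M+\mathbb R\bar v=M$.

*Step 3: removing $\beta$.* Let $\phi'$ be obtained from $\phi$ by replacing the shears in $\beta$ with the identity. Fix $h$ and $y\in P$, put $s=h\,g(u_\beta(h,y))$, and let $y_j$ be the state of $\phi_h$ after $j$ shears, starting from $y$.

If $\phi'_h$ starts from $y+s\bar v$, then its state after $j$ shears is
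$$y_j+s\sum_{i\in\beta,\ i>j}v_i.$$
This follows by induction on $j$. For $j\in\beta$, we have $y_j=y_{j-1}+sv_j$. For $j\notin\beta$, both nets see the same pre-activation by (7). At $j=N$, we obtain
$$\phi_h(y)=\phi'_h(y+s\bar v).$$

So $(\phi'_h)^{-1}$ and $\phi_h^{-1}$ differ at each point of $P$ by an element of $C$. Hence $P$ and $M$ are invariant under $\phi'$. An affine function that is conserved by $\phi'$ and constant along $C$ is also conserved by $\phi$, so $(\phi',C)$ is primitive. This contradicts the minimality of $\phi$. Thus $M=P$.

*Step 4: the remaining claims.* We apply Lemma 7 to the pair $(\psi,\{0\})$ on any primitive affine subspace. It shows that almost every point has an open orbit in that subspace. We have just proved that each such orbit is dense, so there is only one. This gives the full measure and the converse.

Finally, let $I$ be arbitrary. The submersion in Lemma 5 shows that the orbits generated by $h\in I$ partition the orbit for $I=\mathbb R$ into open sets. The latter orbit is connected because $\psi_0=\mathrm{id}$, so the partition is trivial. ∎

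### 3.4 Conserved quantities

**Theorem 3 (Ergodicity).** *Let $P$ be a primitive affine subspace of a shear net $\psi$, and let $\mathcal T\subseteq\mathbb R$ have an accumulation point in $\mathbb R$. Let $F:P\to\mathbb R$ be measurable with $F\circ\psi_h=F$ almost everywhere for each $h\in\mathcal T$. Then $F$ is constant almost everywhere.*

*Proof.* We may assume that $F$ is bounded and Borel. Let $h_*$ be an accumulation point of $\mathcal T$. The fields $X_h$ are tangent to $P$. For $\varphi\in C_c^\infty(P)$, we define
$$\Lambda(h)=\int_P(F\circ\psi_h)\,\varphi,\qquad\Theta(h,h')=\int_P(F\circ\psi_h)\,X_{h'}\cdot\nabla\varphi.$$
By Lemma 6(a), a change of variables moves $\psi_h$ onto the smooth factors. Hence $\Lambda$ and $\Theta$ are smooth, and $\Lambda'(h)=-\Theta(h,h)$.

For $h\in\mathcal T$, we have $\Lambda(h)=\Lambda(0)$ and $\Theta(h,h')=\Theta(0,h')$ for all $h'$. So both $\Theta(h,h)$ and $\Theta(h,h)-\Theta(0,h)$ vanish to infinite order at $h_*$. The function $\Theta(0,\cdot)$ is analytic and therefore identically zero. That is, $\int_PF\,X_h\cdot\nabla\varphi=0$ for all $h$ and $\varphi$. It follows that
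$$\frac{d}{dh}\int_PF\,(\varphi\circ\psi_h)=\int_PF\,X_h\cdot\nabla(\varphi\circ\psi_h)=0.$$
Thus $F\circ\psi_h=F$ almost everywhere for every real $h$.

By Fubini's theorem and Theorem 2, there is a point $x$ whose orbit has full measure in $P$ and which satisfies $F(\psi_{\mathbf h}(x))=F(x)$ for every $k$ and almost every $\mathbf h\in\mathbb R^k$. The submersion in Lemma 5 shows that $F=F(x)$ almost everywhere on a non-empty open subset of $\mathcal O(x)$. Countably many images of this subset under the group cover $\mathcal O(x)$, which proves the claim. ∎

Taking $P=\mathbb R^{2d}$ gives a dichotomy: a T-HénonNet either conserves a non-zero linear function or has no non-trivial measurable conserved quantity. The following condition excludes the first case.

**Corollary 1.** *Let $\psi$ be a T-HénonNet whose learned Hamiltonian has an invertible Hessian at some point, and let $I$ be a non-empty open interval.*

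*(a) Every measurable function that is conserved by all $\psi_h$ with $h\in I$ is constant almost everywhere.*

*(b) For every $m$, there is an open set of full measure in $(\mathbb R^{2d})^m$ with the following property. Any $m$-tuple of states in it is mapped to any other by one finite sequence of steps and inverse steps with sizes in $I$.*

*Proof.* The simultaneous action of $\psi$ on $m$ states is a shear net on $(\mathbb R^{2d})^m$. If it conserves $\sum_i\xi_i^Ty_i$, then $\sum_i\xi_i^TJ^{-1}\nabla\tilde H(y_i)=0$ identically. Differentiating with respect to $y_i$ gives $\xi_i=0$. So the whole space is primitive. Now (a) follows from Theorem 3 with $m=1$, and (b) follows from Theorem 2. ∎

Part (b) may be compared with the interpolation results for generic controlled vector fields in [19]. Here the weights are fixed, and the time grid is the only control.

### 3.5 Random time grids

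**Theorem 4 (Escape on random grids).** *Let $\psi$ be a shear net, for example a T-HénonNet. Let $h_1,h_2,\dots$ be independent and identically distributed with a Lebesgue density. If $x_0$ is not an equilibrium, then the trajectory (1) almost surely satisfies*
$$\lim_{m\to\infty}\frac1m\,\#\{k<m\mid\|x_k\|\le R\}=0\qquad\text{for every }R>0.\tag{8}$$
*In particular, it is almost surely unbounded.*

*Proof.* Let $P$ be the closure of $\mathcal O(x_0)$. It is primitive and has dimension at least one, so its Lebesgue measure is infinite. It suffices to treat one radius $R$.

Let $\mathbb P$ be the law of $\omega=(h_1,h_2,\dots)$ and let $\theta$ be the shift. By Lemma 6(a), the map $(\omega,y)\mapsto(\theta\omega,\psi_{h_1}(y))$ preserves $\mathbb P\otimes\mathrm{Leb}_P$. By Birkhoff's theorem for $\sigma$-finite measures, the limit in (8) exists for almost every step sequence $\omega$ and initial value $y\in P$. It defines an invariant integrable function $f^*(\omega,y)$ with values in $[0,1]$.

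We follow the argument of Kakutani's random ergodic theorem [20] to show that $f^*$ does not depend on $\omega$. Put $F(y)=\int f^*(\omega,y)\,d\mathbb P(\omega)$. By invariance, integrating $f^*$ over $h_{k+1},h_{k+2},\dots$ gives $F(\psi_{h_k}\circ\dots\circ\psi_{h_1}(y))$. These functions have the same $L^2$ norm as $F$, and they converge to $f^*$ in $L^2$ as $k\to\infty$. So $f^*$ has the same norm as its orthogonal projection $F$, and hence $f^*=F$.

Consequently, $F\circ\psi_h=F$ almost everywhere for all $h$ in a set of positive measure. By Theorem 3, $F$ is constant. Since it is integrable, it is zero. Thus (8) holds almost surely for almost every initial value in $P$.

For the given $x_0$, Lemma 5 provides a $k$ such that the law of $x_k$ is absolutely continuous on $P$. The later steps are independent of $x_k$, and the first $k$ steps do not affect the limit. This proves (8). ∎

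In particular, a bounded set that is mapped into itself for all step sizes in a non-empty open interval consists of equilibria.

### 3.6 Limitations

The results are qualitative. They give no bound on the escape time, which can be very long for an accurate network. They do not cover grids with finitely many step sizes. With a single step size, the conclusions fail whenever KAM curves are present [1]. Theorem 4 also does not apply to controllers that choose $h$ as a function of the state.

## 4 Examples

Both examples are analytical. The first applies the theory to an experiment from [5], and the second shows that the choice of potentials matters.

### 4.1 Pendulum

In [5], the pendulum $H(p,q)=\frac12p^2-\cos q$ is learned by a tanh T-HénonNet with five layers of width 30. The training steps are uniform on $[0.2,0.5]$, and the test trajectory starts at $x_0=(1,0)^T$. The exact solution stays in the bounded well $\{H<1,\ |q|<\pi\}$.

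Suppose that the trained network is iterated with independent steps from its own training distribution. Provided that it moves $x_0$ for some step size, Theorem 4 shows that the trajectory almost surely leaves the well. It even spends a vanishing fraction of its steps there. This holds for every outcome of the training and for every larger network, and it remains true if the steps are uniform on an arbitrarily short interval.

### 4.2 Logarithmic potential

Let $d=2$ and $H(p,q)=\frac12\|p\|_2^2+\log\|q\|_2$. With $s=h/2$, the Störmer–Verlet method reads
$$q'=q+sp,\qquad p^+=p-2s\,q'/\|q'\|_2^2,\qquad q^+=q'+sp^+.$$
If $p$ and $q$ are orthonormal, then $\|q'\|_2^2=1+s^2$, and
$$p^+=\frac{(1-s^2)p-2sq}{1+s^2},\qquad q^+=\frac{2sp+(1-s^2)q}{1+s^2}.$$
This is a rotation. The numerical trajectory therefore moves along the exact circular orbit for every sequence of step sizes.

The method is a composition of shears that are linear in $h$ and analytic along the trajectory. So this structure alone does not imply Theorems 2 and 4. The force here is rational, and the transcendence used in Lemma 2 is absent.

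## 5 Conclusions and outlook

We determined the form of all orbit closures of T-HénonNets with tanh, logistic or softplus activation under varying step sizes. They are affine subspaces, and the network is ergodic on each of them. On a random grid, every non-constant trajectory is almost surely unbounded. These statements hold for all weights, so exact confinement on irregular grids cannot be obtained by training and requires a change of the architecture or of the potentials.

Two questions remain open. The first is whether finitely many suitably chosen step sizes already force the same conclusions. The second is whether Theorem 2 holds for activations with a rational derivative, such as $\arctan$.
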